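# Sharp conditions for efficient causal inference under sparse sufficient dimension reduction: only the shared indices count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-index models allow adjustment for many confounders without a parametric form for the propensity score or the outcome regression. For normal covariates, Ma, Zhu, Zhang, Tsai and Carroll (2019) obtained an efficient estimator of the average treatment effect when each function depends on $r$ linear combinations of $s$ out of $p$ covariates. Their argument needs links of smoothness $m>r/2$ and $s\log(p\vee n)=o(n^{1/4})$. Higher-order influence functions, given $r$ known indices, need $m>r/4$. We show that the relevant dimension is the number $d\le r$ of indices that the two functions share, as measured by canonical correlations near one. For links of smoothness $\alpha,\beta\ge1$, we construct an asymptotically normal and efficient estimator whenever $\alpha+\beta>d/2$ and $s\log(p\vee n)=o(n^{1/2})$, for any fixed $r$. The covariance matrix, the indices and the shared directions are unknown. For $d\geq1$, both conditions are necessary in the usual high-dimensional regime. A polynomial-time version is given under the classical coverage condition and a well-conditioned covariance matrix.

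*MSC 2020 subject classifications:* Primary 62G05; secondary 62D20, 62G20, 62J07.

*Keywords and phrases:* Average treatment effect, Canonical correlation, Dimension reduction, Minimax lower bound, Multiple-index model, Semiparametric efficiency.

## 1. Introduction

Under ignorable treatment assignment, the average treatment effect (ATE) is identified through the propensity score (PS) or the outcome regression (OR). Doubly robust estimators use both functions, and they attain the variance bound of Hahn (1998) if the product of the two estimation errors is $o_p(n^{-1/2})$. With many covariates, such accuracy calls for structural assumptions.

Ma et al. (2019) assumed normal covariates and let each function be an unknown link applied to $r$ sparse linear indices. They estimated the indices by penalized principal Hessian directions (Li, 1992; Cook and Li, 2002) and the links by kernel smoothing. Their main result, Theorem 2, gives asymptotic normality with Hahn's variance when the links have smoothness $m>1$ and $r<2m$. Its proof uses $s\log(p\vee n)=o(n^{1/4})$, where $s$ is the number of relevant covariates.

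Several lines of work bear on these conditions. Suppose the PS and OR links have smoothness $\alpha$ and $\beta$. Cross-fitting (Chernozhukov et al., 2018) with rate-optimal link estimates needs $\alpha\beta>r^2/4$. Product-rate conditions also underlie the nonlinear dimension reduction of Choi, Tang and Li (2026). Bonvini et al. (2024) and Gu et al. (2026) improve on the product rate, but their bounds still depend on how well the nuisance functions can be learned. The weakest smoothness condition known to us is $\alpha+\beta>r/2$. It is attained by higher-order influence functions when $r$ sufficient covariates are given (Robins et al., 2008; Liu et al., 2017), and the threshold cannot be lowered over Hölder classes in $r$ variables (Robins et al., 2009). As for sparsity, the level $\sqrt n/\log p$ has been reached for known links, even with one dense nuisance function (Wang and Shah, 2024; Liu, Wang and Wang, 2023).

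We show that the multiple-index model allows much less smoothness than $r/2$. Let $d$ bound the number of canonical correlations between the PS indices and the OR indices that are close to one. We prove that efficient estimation is possible if
$$
\alpha+\beta>d/2\qquad\text{and}\qquad s\log(p\vee n)=o(n^{1/2}),\tag{1}
$$
and that neither condition can be relaxed when $d\ge1$. The choice $d=r$ is no restriction, and it already replaces $r<2m$ by $r<4m$ and $n^{1/4}$ by $n^{1/2}$. For $d<r$, condition (1) passes below the higher-order threshold. For example, Lipschitz links of 100 indices each suffice if at most three indices are shared, although such links cannot be estimated faster than $n^{-1/102}$.

The reason is that rapid oscillations of two functions of a normal vector are correlated only along directions common to both. The bias therefore has to be corrected only in a thin neighborhood of a $d$-dimensional space of frequencies. We build weights that balance this neighborhood, and we adapt to it without estimating it.

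Several ingredients come from earlier work. Repeated correction on fresh subsamples is a form of the higher-order method of Robins et al. (2008), and is related to double cross-fitting with density-adapted kernels (Newey and Robins, 2018; McClean et al., 2024). Adaptation through estimators indexed by pairs follows Goldenshluger and Lepski (2009). D'Amour and Franks (2021) expressed the bias of a covariate reduction through a conditional covariance; see also Clivio et al. (2026). Our index estimator is a median-of-means tournament (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). The lower bounds adapt the mixtures of Robins et al. (2009) and Cai and Guo (2017).

Section 2 describes the dimension reduction step, and Section 3 specifies the causal model. The ATE estimator is defined in Section 4, and its properties and the lower bounds are stated in Section 5. Section 6 treats computation, and Section 7 discusses limitations. The Appendix contains the proofs.

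## 2. Sparse sufficient dimension reduction

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(P)$ norm. The Lebesgue $L_1$ and supremum norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The Hölder norm $\|f\|_{C^\alpha}$ bounds the derivatives of $f$ up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Constants in $\lesssim$ and $O(\cdot)$ depend only on fixed model and tuning constants. The symbols $O_p$ and $o_p$ are uniform over the model, and so is "w.h.p.", which means with probability tending to one. Both $p$ and $s$ may depend on $n$, and
$$
\Delta=\{s\log(p\vee n)/n\}^{1/2}.
$$

We retain the distributional assumption of Ma et al. (2019).

**(A1)** $X\sim N_p(0,\Sigma)$, where $\Sigma$ is an unknown positive definite matrix.

For a square-integrable function $F$ of a normal vector, let $F_{[k]}$ be its $L_2$ projection on the polynomials of degree at most $k$. If $F$ depends only on certain linear forms, then so does $F_{[k]}$. Indices can therefore be found by fitting a polynomial of fixed degree.

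Fix integers $r,Q\ge1$. Let $\mathcal Q$ consist of all polynomials of degree at most $Q$ in $C^\top x$, where $C$ ranges over the $p\times2r$ matrices with at most $2s$ nonzero rows. Given a response $R$, divide a subsample into $K$ blocks of equal size, where $K$ is the smallest odd integer above $C_1s\log(p\vee n)$. Let $\mathcal L_b(q,q')$ be the average of $\{R-q(X)\}^2-\{R-q'(X)\}^2$ over block $b$. Choose $\widehat q\in\mathcal Q$ to minimize
$$
\sup_{q'\in\mathcal Q}\ \operatorname*{median}_{b\le K}\mathcal L_b(q,q')\tag{2}
$$
to within $\Delta^2$, and denote its index matrix by $\widehat C(R)$.

## 3. Propensity score, outcome regression, and shared indices

We observe $n$ independent copies of $O=(X,D,Y)$, where $D\in\{0,1\}$ and $Y=DY_1+(1-D)Y_0$. Put $\pi(X)=P(D=1\mid X)$ and $\mu_t(X)=E(Y\mid D=t,X)$. Fix $\alpha,\beta\ge1$, integers $J\ge1$ and $0\le d\le r$, and a constant $C_0>2$.

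**(A2)** $D$ is independent of $(Y_0,Y_1)$ given $X$, and $C_0^{-1}\le\pi\le1-C_0^{-1}$. The error $\epsilon=Y-\mu_D(X)$ satisfies $E(\epsilon^2\mid D,X)\ge C_0^{-1}$ and $E\{\exp(\epsilon^2/C_0^2)\mid D,X\}\le2$.

**(A3)** $\pi(X)=g(U)$ and $\mu_t(X)=f_t(V_t)$, where $U=B^\top X$ and $V_t=A_t^\top X$. Each of $B,A_0,A_1$ has at most $r$ columns and at most $s$ nonzero rows, and is normalized so that its index vector is standard normal. Moreover, $\|g\|_{C^\alpha}\le C_0$ and $\|f_t\|_{C^\beta}\le C_0$.

**(A4)** For each link $f\in\{g,f_0,f_1\}$, we have $E(\nabla f_{[J]}\nabla f_{[J]}^\top)\succeq C_0^{-1}I$ under the standard normal law.

**(A5)** For $t=0,1$, at most $d$ singular values of $\operatorname{cov}(U,V_t)$ exceed $1-C_0^{-1}$.

Let $\mathcal P_n$ be the set of laws satisfying (A1)–(A5). A constant function is allowed, with no indices.

The overlap and Hölder bounds are uniform versions of those in Ma et al. (2019), whose smoothness condition corresponds to $\alpha=\beta=m$. For $J=2$, (A4) is a quantitative form of their coverage assumption that the mean gradient and mean Hessian span the index space. General $J$ is weaker. Since the matrix in (A4) converges to $E(\nabla f\nabla f^\top)$ as $J\to\infty$, every fixed link without a redundant direction satisfies (A4) for some $J$ and $C_0$. Assumption (A5) defines $d$ and is vacuous when $d=r$.

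The ATE is $\tau=\psi_1-\psi_0$, where $\psi_t=E\mu_t(X)$. Define
$$
h_1^*(O)=\mu_1(X)+\frac{D\{Y-\mu_1(X)\}}{\pi(X)},\qquad
h_0^*(O)=\mu_0(X)+\frac{(1-D)\{Y-\mu_0(X)\}}{1-\pi(X)}.
$$
Hahn's bound is $\sigma^2=\operatorname{var}(h_1^*-h_0^*)$, which is bounded away from zero and infinity on $\mathcal P_n$. As in Ma et al. (2019), efficiency refers to this bound. We call an estimator $\widehat\tau$ *uniformly efficient* if
$$
\sup_{P\in\mathcal P_n}\sup_x\big|P\{\sqrt n(\widehat\tau-\tau)/\sigma\le x\}-\Phi(x)\big|\to0.\tag{3}
$$

## 4. Estimation of the average treatment effect

Use half of the data for evaluation, with empirical measure $\mathbb P_{\rm ev}$. Split the other half into a fixed number of equal folds. Every fitting operation below uses a new fold. We describe the estimator of $\psi_1$; for $\psi_0$, replace $D$ by $1-D$.

Suppose that $\alpha+\beta>d/2$. Let $\theta=\min\{1,(\alpha+\beta)/d\}-1/2$, with $\theta=1/2$ if $d=0$. Fix
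$$
0<\gamma<\theta/(162r),\qquad\lambda=n^\gamma,\qquad L=\lceil1/\gamma\rceil .
$$

*Step 1: reduction.* Collect the linear forms given by $\widehat C(D)$, $\widehat C(DY)$ and $\widehat C\{(1-D)Y\}$, together with the first coordinate of $X$. Remove linear dependencies, and standardize by the sample second-moment matrix. Call the result $Z\in\mathbb R^M$. Both here and in Section 6 we have $1\le M\le26r$, so that
$$
(3M+3)\gamma<\theta,\qquad(4M+3)\gamma<1/3.\tag{4}
$$

*Step 2: local constants.* Let $\phi$ be the standard normal density on $\mathbb R^M$. Take a smooth $\chi\ge0$, supported in $(-1,1)^M$, whose integer translates sum to one. For $j\in\mathbb Z^M$, put
$$
z_j=j/\lambda,\qquad \chi_j(z)=\chi(\lambda z-j),\qquad\phi_j=\phi(z_j).
$$
Only those $j$ with $\phi_j\ge n^{-2/3}$ are used. Within the cube $z_j+(-1/\lambda,1/\lambda)^M$, let $w_j$ be the reciprocal of the treated fraction and $m_j$ the mean treated outcome. Set both to zero if the cube contains no treated unit.

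*Step 3: kernels.* Let $\mathcal T$ be a set of $n^{O(1)}$ nonzero subspaces of $\mathbb R^M$ such that every nonzero subspace is within $1/n$ of a member of the same dimension. Distance here is the operator norm between the orthogonal projections $\Pi_T$. For $T\in\mathcal T$, define
$$
\ell_{j,T}=(n\phi_j\lambda^{-2M-3})^{1/\dim T},\qquad
\Lambda_{j,T}=\ell_{j,T}\Pi_T+\lambda^2(I-\Pi_T).
$$
By (4), $\lambda^2\le\ell_{j,T}\le n$ and $\det\Lambda_{j,T}\le n\phi_j\lambda^{-3}$.

Take a smooth even $\eta:\mathbb R^M\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\kappa_{j,l,T}(\omega)=\eta(2^{l-L}\Lambda_{j,T}^{-1}\omega)$ for $0\le l\le L$. For a pair $(T,T')\in\mathcal T^2$, let $k_{j,l}$ be the convolution kernel with Fourier multiplier
$$
1-(1-\kappa_{j,l,T})(1-\kappa_{j,l,T'}),\tag{5}
$$
and let $k^\flat_{j,l}(z)=k_{j,l}(z)\eta(\lambda z)$. We suppress the pair from the notation.

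*Step 4: balancing.* Start from $\widehat w_{j,0}\equiv w_j$. With $\mathbb P_l$ the empirical measure of a new fold, set
$$
\widehat w_{j,l+1}(z)=\widehat w_{j,l}(z)+w_j\,\mathbb P_l\left[k^\flat_{j,l}(z-Z)\frac{1-D\widehat w_{j,l}(Z)}{\phi(Z)}\right],\qquad 0\le l<L.\tag{6}
$$

*Step 5: aggregation.* Define
$$
h_{T,T'}(O)=\sum_j\chi_j(Z)\{m_j+D\widehat w_{j,L}(Z)(Y-m_j)\},\qquad
\widehat\psi_1=\min_{T\in\mathcal T}\max_{T'\in\mathcal T}\mathbb P_{\rm ev}h_{T,T'}.\tag{7}
$$
Compute $\widehat\psi_1-\widehat\psi_0$, repeat with the two halves exchanged, and let $\widehat\tau$ be the average.

We will show that $\mathbb P_{\rm ev}h_{T,T'}$ is accurate whenever either member of the pair approximates the shared subspace. This is why the min–max in (7) needs no estimate of that subspace.

## 5. Inference for the average treatment effect

We begin with the reduction. In the following statement, expectations refer to a new observation, with the fitted directions held fixed.

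**Theorem 1.** *Assume (A1)–(A4) and $\Delta\to0$. If the constants $Q$ and then $C_1$ are chosen large enough, then w.h.p.*
$$
\max_{W\in\{U,V_0,V_1\}}\|W-E(W\mid Z)\|\lesssim\Delta.\tag{8}
$$

The proof uses no eigenvalue bound on $\Sigma$ and no variable selection consistency. It also does not require $X$ to be normal within a treatment group. The main result follows.

**Theorem 2.** *Assume (A1)–(A5), $\alpha+\beta>d/2$ and $\Delta^2\le n^{-\gamma}$. With $Q$ and $C_1$ as in Theorem 1,*
$$
\widehat\tau-\tau=\frac1n\sum_{i=1}^n\{h_1^*(O_i)-h_0^*(O_i)-\tau\}+o_p(n^{-1/2})+O_p\Big\{\frac{s\log(p\vee n)}n\Big\}.
$$
*In particular, $\widehat\tau$ is uniformly efficient under (1).*

To estimate the variance, let $\bar h_1$ be the function in (7) with $w_j$ in place of $\widehat w_{j,L}$, and define $\bar h_0$ likewise. Put
$$
\widehat\sigma^2=n^{-1}\sum_{i=1}^n\{\bar h_1(O_i)-\bar h_0(O_i)-\widehat\tau\}^2,
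$$
where each summand uses the functions fitted on the other half.

**Theorem 3.** *Under the conditions of Theorem 2, $\widehat\sigma^2-\sigma^2=o_p(1)$. Consequently, under (1), the interval $\widehat\tau\pm\Phi^{-1}(1-a/2)\widehat\sigma/\sqrt n$ has coverage tending to $1-a$ uniformly over $\mathcal P_n$.*

The next theorem concerns arbitrary estimators. We call $b_n$ a *lower rate* if, for some $c>0$,
$$
\liminf_n\ \inf_{\widetilde\tau}\ \sup_{P\in\mathcal P_n}P(|\widetilde\tau-\tau|\ge cb_n)\ge1/4 .
$$

**Theorem 4.** *Let $J\ge2$ and $1\le d\le s\le p$, and let $C_0$ exceed a constant depending on $(\alpha,\beta,d)$. The following statements hold even if $\Sigma=I$ is known.*

*(i) If $\alpha+\beta\le d/2$, no estimator is uniformly efficient. If $\alpha+\beta<d/2$, then $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$ is a lower rate, so that root-$n$ consistency is impossible.*

*(ii) Suppose $p\to\infty$ and $2\le s\le p^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Then $\min(1,s\log p/n)$ is a lower rate, and no estimator is uniformly efficient unless $s\log p=o(\sqrt n)$.*

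Theorems 2 and 4 together give a characterization that includes the boundary cases.

**Corollary 1.** *In the setting of Theorem 4, suppose that $p\ge n^\varepsilon$ and $2\le s\le p^{1/2-\varepsilon}$. A uniformly efficient estimator exists if and only if $\alpha+\beta>d/2$ and $s\log p=o(\sqrt n)$.*

**Remark 1.** In the same regime, if $\alpha+\beta>d/2$ and $s\log p\le n^{1-\varepsilon}$, the minimax rate in probability is $n^{-1/2}+s\log p/n$. For the upper bound, take $\gamma<\varepsilon$ in Theorem 2. The term $n^{-1/2}$ is unavoidable because the model contains the problem of estimating a constant mean.

**Remark 2.** The links in Ma et al. (2019) have $m\ge2$. At that smoothness, Theorem 2 applies for every fixed $r$ whenever $d\le7$.

## 6. Computational algorithm

Steps 2–5 require polynomially many arithmetic operations and kernel evaluations, but (2) involves a search over supports. Under the classical coverage condition, this search can be replaced by Lasso regressions.

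For a response $H$, let $\operatorname{Las}(H)$ be the Lasso estimate of $\Sigma^{-1}E(XH)$, computed with mean squared loss and penalty level $C_2\{\log(p\vee n)/n\}^{1/2}$. Keep only its $s'$ largest coordinates in absolute value. Here $s'$ is $2s+1$ plus the number of covariates used by the directions selected so far, so $s'=O(s)$ throughout. Given a response $R$ and a rank bound $r'$, perform the following on three new folds.

1. Compute the sample mean $\bar R$ and put $R^\circ=R-\bar R$.
2. Compute $\widehat b_j=\operatorname{Las}(R^\circ X_j)$ for $0\le j\le p$, where $X_j$ is the $j$th covariate and $X_0=1$. Among the spans of at most $r'$ of these vectors, select one minimizing the largest Euclidean distance to any $\widehat b_j$. Let $c_1,\dots,c_k$ be an orthonormal basis of it.
3. Return $\widehat b_0$, the $c_i$, and $\operatorname{Las}(R^\circ c_i^\top X)$ for $i\le k$.

The regressions in the second step use the moments of Ma et al. (2019). The third step is a power iteration that removes a factor $\sqrt s$ from the error.

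First apply this routine with $R=D$ and $r'=r$, and call the resulting linear forms $Z_\pi$. Let $\widehat\pi$ be a histogram regression of $D$ on the standardized $Z_\pi$, with bin width $1/\log n$, clipped to $[C_0^{-1},1-C_0^{-1}]$. Then apply the routine with $r'=4r+1$ to $DY/\widehat\pi$ and to $(1-D)Y/(1-\widehat\pi)$. Use all returned directions in Step 1 of Section 4. There are at most $18r+7$ of them.

**Theorem 5.** *Assume (A1)–(A5) with $J=2$, and assume (1). Suppose that the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$ and that $C_2$ is large enough. Then this algorithm satisfies (8) w.h.p., and the conclusions of Theorems 2 and 3 hold for the resulting estimator. For fixed model constants, its number of operations is polynomial in $n$ and $p$.*

## 7. Discussion

In the sparse normal multiple-index model, the smoothness needed for efficient inference is determined by the indices that the PS and OR share. The other indices enter only through the constants.

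The results are asymptotic. The tuning constants depend on the model constants, the number of folds and the degree of the polynomial running time grow with $r$, and we make no claim about finite-sample performance. We have not shown that the sparsity condition is necessary when $d=0$. Non-normal covariates, and uniformity without (A4), also remain outside our results.

## Appendix

For a linear form $\xi=v^\top X$ of unit variance, let $\partial_\xi$ denote differentiation in the direction $\Sigma v$. Thus $\partial_\xi(c^\top X)=\operatorname{cov}(c^\top X,\xi)$. We use Stein's identity $E(\xi F)=E\partial_\xi F$ and the following consequences of the Hermite expansion, in which gradients are taken in standardized coordinates:
$$
\partial_\xi F_{[k]}=(\partial_\xi F)_{[k-1]},\qquad
\|\nabla F_{[k]}\|\le\sqrt k\,\|F_{[k]}\|,\qquad
\|F-F_{[k-1]}\|\le\|\nabla F\|/\sqrt k.\tag{A.1}
$$

### A.1. Proof of Theorem 1

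Let $R$ be one of the three responses, and put $F=E(R\mid X)$ and $q^*=F_{[Q]}$. By (A3), $q^*\in\mathcal Q$. For $q\in\mathcal Q$ and $\delta=q-q^*$, the variable
$$
(R-q)^2-(R-q^*)^2=\delta^2-2\delta(R-q^*)
$$
has mean $\|\delta\|^2$. Its variance is $O(\|\delta\|^4+\|\delta\|^2)$, because the $L_4$ and $L_2$ norms of Gaussian polynomials of fixed degree are equivalent. The block size $N\asymp n/K$ diverges. By Chebyshev's inequality, for a large constant $C$, the event
$$
\mathcal L_b(q,q^*)<\|\delta\|^2/2-C/N\tag{A.2}
$$
has probability at most $1/8$ for every $q$ and $b$.

For a fixed support, (A.2) is a polynomial inequality of bounded degree in $O(s)$ parameters. By Warren (1968), $k$ polynomials of bounded degree in $v\le k$ variables have at most $(C'k/v)^v$ sign patterns. Hence the events (A.2) produce at most $\exp\{C''s\log(p\vee n)\}$ patterns on $2K$ blocks, with $C''$ independent of $C_1$. By the inequality of Vapnik and Chervonenkis (1971), the probability that some empirical frequency deviates from its mean by more than $1/8$ is at most
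$$
4\exp\{C''s\log(p\vee n)-K/512\}.
$$
This tends to zero for large $C_1$. Thus, w.h.p.,
$$
\operatorname*{median}_b\mathcal L_b(q,q^*)\ge\|q-q^*\|^2/2-C/N\qquad\text{for all }q\in\mathcal Q .
$$
By antisymmetry, criterion (2) is at most $C/N$ at $q^*$. At $\widehat q$ it is at least $\|\widehat q-q^*\|^2/2-C/N$. Therefore $\|\widehat q-q^*\|\lesssim\Delta$.

Now let $\xi$ be any unit-variance linear form independent of $Z$. Since $\partial_\xi\widehat q=0$, (A.1) gives
$$
\|(\partial_\xi F)_{[Q-1]}\|\lesssim\Delta.\tag{A.3}
$$
For $F=\pi$ and $Q\ge J$, (A4) turns this into $|\operatorname{cov}(U,\xi)|\lesssim\Delta$. In particular, $\|\partial_\xi\pi\|_\infty\lesssim\Delta$. Applying (A.3) to $F=\pi\mu_1$ now yields $\|(\pi\partial_\xi\mu_1)_{[Q-1]}\|\lesssim\Delta$.

Put $a=\operatorname{cov}(V_1,\xi)$, $q=(\partial_\xi\mu_1)_{[J-1]}$ and $H=q/\pi$. By (A4), $|a|\le C_0^{1/2}\|q\|$. Hence $\|H\|$, $\|\nabla H\|$ and $\|\pi\partial_\xi\mu_1\|$ are all at most $C_*\|q\|$, where $C_*$ does not depend on $Q$. Splitting $H$ into $H_{[Q-1]}$ and the remainder, we obtain
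$$
\|q\|^2=E(H\pi\partial_\xi\mu_1)\le O(\Delta)\|q\|+C_*^2Q^{-1/2}\|q\|^2.
$$
For $Q\ge4C_*^4$ this gives $|a|\lesssim\Delta$. The argument for $V_0$ uses $1-\pi$ in place of $\pi$. To obtain (8), take $\xi$ to be the standardized residual of a coordinate of $W$ given $Z$. Its covariance with that coordinate is the standard deviation of the residual. ∎

### A.2. Proof of Theorem 2

We treat $\psi_1$ for one half of the data and drop the subscript 1.

**The reduced problem.** Condition on the folds used in Steps 1 and 2. W.h.p., (8) holds and $Z\sim N(0,\Omega)$ with $\|\Omega-I\|_{\rm op}\le n^{-1/2}\log n$. Let $\phi_\Omega$ be the density of $Z$. The retained centers satisfy $|z_j|\lesssim\sqrt{\log n}$. Therefore, on any ball of radius $O(1/\lambda)$ about $z_j$,
$$
\phi\asymp\phi_j,\qquad\phi_\Omega/\phi=1+O(n^{-1/2}\log^2n).\tag{A.4}
$$
Volume and normal tail bounds also give
$$
\sum_j\lambda^{-M}\lesssim(\log n)^{M/2},\qquad\sum_j\lambda^{-M}\phi_j\lesssim1,\qquad E\Big\{1-\sum_j\chi_j(Z)\Big\}\lesssim n^{-3/5}.\tag{A.5}
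$$

Write $U=\widetilde B^\top Z+U^\perp$ and $V=\widetilde A^\top Z+V^\perp$, with residuals independent of $Z$. The conditional means of $\pi(X)$ and $\mu(X)$ given $Z=z$ are
$$
\widetilde\pi(z)=Eg(\widetilde B^\top z+U^\perp),\qquad\widetilde\mu(z)=Ef(\widetilde A^\top z+V^\perp).
$$
They have bounded $C^\alpha$ and $C^\beta$ norms, respectively. Since the links are Lipschitz, (8) bounds both conditional variances by $O(\Delta^2)$, uniformly in $z$. Hence
$$
E(D\mid Z)=\widetilde\pi,\qquad E(DY\mid Z)=\widetilde\pi\widetilde\mu+O(\Delta^2),\qquad\|\pi-\widetilde\pi\|+\|\mu-\widetilde\mu\|\lesssim\Delta.\tag{A.6}
$$
Each cube in Step 2 has expected count at least of order $n^{1/3}\lambda^{-M}\ge\lambda^6$. Chernoff and sub-Gaussian bounds, together with $\Delta^2\le1/\lambda$, show that w.h.p.
$$
\max_j\{|w_j-1/\widetilde\pi(z_j)|+|m_j-\widetilde\mu(z_j)|\}\lesssim1/\lambda.\tag{A.7}
$$
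We work on these events.

Let $\mathbb A$ and $\mathbb B$ be the column spaces of $\widetilde A$ and $\widetilde B$. By (8), both matrices have orthonormal columns up to $o(1)$, and $\widetilde B^\top\widetilde A=\operatorname{cov}(U,V)+o(1)$. Let $T^*$ be spanned by the principal vectors in $\mathbb B$ whose cosine with $\mathbb A$ exceeds $1-1/(2C_0)$. If there are none, let $T^*$ be any line. By (A5) and an expansion in principal vectors,
$$
\dim T^*\le d\vee1,\qquad\operatorname{dist}(\omega,T^*)\lesssim\operatorname{dist}(\omega,\mathbb A)\quad\text{for }\omega\in\mathbb B.\tag{A.8}
$$
Let $T^\circ\in\mathcal T$ have the same dimension as $T^*$ and lie within $1/n$ of it.

**The noiseless recursion.** The kernel of $\kappa_{j,l,T}$ is a fixed Schwartz function rescaled by $2^{L-l}\Lambda_{j,T}$. The kernel $k_{j,l}$ is the sum of two such kernels minus their convolution. Thus it is even, has Lipschitz constant $O(n^2)$, and satisfies, for every fixed $N$,
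$$
\int|k_{j,l}(z)|(1+\lambda^2|z|)^Ndz\lesssim1,\qquad
\|k_{j,l}\|_\infty\lesssim n\phi_j\lambda^{-3},\qquad
\|k_{j,l}-k_{j,l}^\flat\|_1\lesssim n^{-1}.\tag{A.9}
$$
For fixed $j$, let $\mathsf K_l$ and $\mathsf K_l^\flat$ denote convolution with $k_{j,l}$ and $k_{j,l}^\flat$. The multiplier (5) at level $l$ equals one on the support of the multiplier at level $l+1$. Hence
$$
\mathsf K_{l+1}(I-\mathsf K_l)=0.\tag{A.10}
$$
Define functions on all of $\mathbb R^M$ by
$$
w^\circ_{j,0}=w_j,\qquad\rho_{j,l}=1-\widetilde\pi w^\circ_{j,l},\qquad w^\circ_{j,l+1}=w^\circ_{j,l}+w_j\mathsf K_l\rho_{j,l}.
$$
Also put $G_j=\chi_j\phi_\Omega(\widetilde\mu-m_j)$.

**Lemma 1.** *For all pairs, $|w^\circ_{j,l}-w_j|\lesssim1/\lambda$ on any ball of radius $O(1/\lambda)$ about $z_j$. Uniformly over pairs with $T^\circ\in\{T,T'\}$,*
$$
\sum_j\Big|\int G_j\rho_{j,L}\Big|=o(n^{-1/2}).
$$

*Proof.* Fix $j$ and omit it from $\rho_{j,l}$. The recursion reads
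$$
\rho_{l+1}=(I-\mathsf K_l)\rho_l+\rho_0\mathsf K_l\rho_l.\tag{A.11}
$$
By induction, $\|\rho_l\|_{C^\alpha}\lesssim1$, and $\rho_l$ is invariant under translations by $\mathbb B^\perp$. Its spectrum, meaning the support of its distributional Fourier transform, therefore lies in $\mathbb B$.

Let $\|F\|_{(N)}=\sup_z|F(z)|(1+\lambda|z-z_j|)^{-N}$. By (A.9), $\mathsf K_l$ is bounded in each of these norms. By (A.7), $\|\rho_0\|_{(1)}\lesssim1/\lambda$. Since $\rho_0$ is also bounded, (A.11) gives $\|\rho_l\|_{(1)}\lesssim1/\lambda$, which proves the first assertion.

Next, (A.10) and (A.11) give $\mathsf K_{l+1}\rho_{l+1}=\mathsf K_{l+1}(\rho_0\mathsf K_l\rho_l)$. Each step thus gains a factor $1/\lambda$ at the cost of one power of the weight, and
$$
\|\mathsf K_L\rho_L\|_{(L+1)}\lesssim\lambda^{-L-1}\le n^{-1}.\tag{A.12}
$$

Let $\mathsf S_u$ have multiplier $\eta(\omega/u)$. Its kernel integrates to one, and all its higher moments vanish. For fixed $b>0$, Taylor's formula gives
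$$
\|(I-\mathsf S_u)F\|_\infty\lesssim u^{-b}\|F\|_{C^b},\qquad
\|(I-\mathsf S_u)F\|_1\lesssim\lambda^{-M}(\lambda/u)^b\|F(\cdot/\lambda)\|_{C^b}.\tag{A.13}
$$
The second bound is for $F$ supported in a ball of radius $O(1/\lambda)$. It holds because each Taylor remainder is supported in two translates of that ball.

Put $\ell=\ell_{j,T^\circ}$ and $u=\ell/4$, and decompose
$$
\rho_L=(I-\mathsf S_u)\rho_L+\mathsf S_u\mathsf K_L\rho_L+\rho^\sharp,\qquad\rho^\sharp=\mathsf S_u(I-\mathsf K_L)\rho_L.
$$
We integrate each of the three terms against $G_j$.

For the first term, use $I-\mathsf S_u=(I-\mathsf S_{u/2})(I-\mathsf S_u)$ and move the first factor onto $G_j$. Since $\|G_j(\cdot/\lambda)\|_{C^\beta}\lesssim\phi_j$, (A.13) bounds the integral by $O\{\phi_j\lambda^{-M}(\lambda/\ell)^{\alpha+\beta}\}$.

For the second term, $\mathsf S_u$ is bounded in $\|\cdot\|_{(L+1)}$ because $u\ge\lambda$ for large $n$. By (A.12), the integral is $O(\phi_j\lambda^{-M}/n)$.

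For the third term, put $G'=(\widetilde\mu-m_j)\,\mathsf S_{\lambda^{3/2}}(\chi_j\phi_\Omega)$. The derivatives of $\chi_j\phi_\Omega$ of each order $b$ are $O(\phi_j\lambda^b)$. Taking $b\ge2/\gamma$ in (A.13) gives $\|G_j-G'\|_1\lesssim\phi_j\lambda^{-M}/n$. The spectrum of $\widetilde\mu-m_j$ lies in $\mathbb A$, so that of $G'$ lies within distance $2\lambda^{3/2}$ of $\mathbb A$. Because $T^\circ$ belongs to the pair, the spectrum of $\rho^\sharp$ lies in
$$
\{\omega\in\mathbb B:\ |\omega|\le\ell/2,\ |\Lambda_{j,T^\circ}^{-1}\omega|\ge1\}.
$$
Suppose that $\omega$ belonged to both spectra. Then (A.8) would give $\operatorname{dist}(\omega,T^\circ)\le O(\lambda^{3/2})+\ell/n\le\lambda^2/2$ for large $n$. This implies $|\Lambda_{j,T^\circ}^{-1}\omega|^2\le1/2$, a contradiction.

The two spectra are therefore disjoint, and both are symmetric because the functions are real. Choose an even Schwartz function $\zeta$ whose Fourier transform is one near the compact spectrum of $\rho^\sharp$ and zero on that of $G'$. Then
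$$
\int G'\rho^\sharp=\int G'(\zeta*\rho^\sharp)=\int(\zeta*G')\rho^\sharp=0.
$$
Since $\rho^\sharp$ is bounded, the third term contributes $O(\phi_j\lambda^{-M}/n)$.

Finally, $k=\dim T^\circ$ satisfies $k(1/2+\theta)\le\alpha+\beta$. Since $1/2+\theta\le1$ and $\phi_j\le1$,
$$
\phi_j(\lambda/\ell)^{\alpha+\beta}\le\phi_j\Big(\frac{\lambda^{k+2M+3}}{n\phi_j}\Big)^{1/2+\theta}\le\lambda^{3M+3}n^{-1/2-\theta}.
$$
Summing over $j$ and using (4) and (A.5) proves the lemma. ∎

**The sampling error.** Put $e_{j,l}=\widehat w_{j,l}-w^\circ_{j,l}$. Let $\mathcal B_{j,l}$ be the ball about $z_j$ of radius $\{\sqrt M+2(L-l)\}/\lambda$. The support of $\chi_j$ lies in $\mathcal B_{j,L}$. On $\mathcal B_{j,l+1}$, the update (6) uses only values of $\widehat w_{j,l}$ on $\mathcal B_{j,l}$.

**Lemma 2.** *W.h.p., $|e_{j,l}|\lesssim1/\lambda$ on $\mathcal B_{j,l}$ for all $j,l,T,T'$. Moreover,*
$$
\max_{T,T'}\Big|\sum_j\int G_j\widetilde\pi e_{j,L}\Big|=o_p(n^{-1/2}).
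$$

*Proof.* Subtracting the two recursions gives
$$
e_{j,l+1}=e_{j,l}-w_j\mathsf K_l^\flat(\widetilde\pi e_{j,l})+\nu_{j,l}+\delta_{j,l},\qquad e_{j,0}=0,\tag{A.14}
$$
where
$$
\begin{aligned}
\nu_{j,l}(z)&=w_j(\mathbb P_l-P)\big[k_{j,l}^\flat(z-Z)\{1-D\widehat w_{j,l}(Z)\}/\phi(Z)\big],\\
\delta_{j,l}&=w_j\mathsf K_l^\flat\{(1-\widetilde\pi\widehat w_{j,l})(\phi_\Omega/\phi-1)\}+w_j(\mathsf K_l^\flat-\mathsf K_l)\rho_{j,l}.
\end{aligned}
$$
Suppose the first assertion holds at level $l$. This event is determined by the earlier folds, on which we condition. Then $\widehat w_{j,l}$ is bounded on $\mathcal B_{j,l}$. By (A.4) and (A.9), $|\delta_{j,l}|\lesssim n^{-1/2}\log^2n$ on $\mathcal B_{j,l+1}$.

For $z\in\mathcal B_{j,l+1}$, the summands of $\nu_{j,l}(z)$ have absolute value and second moment $O(n\lambda^{-3})$, by (A.9). Bernstein's inequality gives $P\{|\nu_{j,l}(z)|>1/\lambda\}\le2e^{-c\lambda}$. The Lipschitz constant of $\nu_{j,l}$ on this ball is $O(n^3)$. A union bound over a grid of mesh $n^{-4}$, and over $j,T,T'$, involves only $n^{O(1)}$ events. Hence (A.14) gives the first assertion at level $l+1$.

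For the second assertion, define backwards
$$
a_{j,L}=\widetilde\pi G_j,\qquad a_{j,l}=a_{j,l+1}-w_j\widetilde\pi\,\mathsf K_l^\flat a_{j,l+1}.
$$
These functions do not depend on the folds used in (6). The function $a_{j,l}$ is supported in $\mathcal B_{j,l}$, and $|a_{j,l}|\lesssim\phi_j/\lambda$ by (A.7). Since the kernels are even, (A.14) gives
$$
\sum_j\int a_{j,L}e_{j,L}=\sum_{l<L}\sum_j\int a_{j,l+1}(\nu_{j,l}+\delta_{j,l}).
$$
By (A.5), the terms containing $\delta_{j,l}$ total $O(\lambda^{-1}n^{-1/2}\log^2n)$. For each $l$, the remaining terms equal
$$
(\mathbb P_l-P)\Big[\sum_jw_j(\mathsf K_l^\flat a_{j,l+1})(Z)\frac{1-D\widehat w_{j,l}(Z)}{\phi(Z)}\Big].
$$
Each point lies in $O(1)$ of the balls $\mathcal B_{j,l}$, so the function in brackets is $O(1/\lambda)$ on the level-$l$ event. Conditional on the earlier folds, Hoeffding's inequality and a union bound over pairs give $O_p(\lambda^{-1}\sqrt{\log n/n})$. ∎

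**Completion of the proof.** By (A.5), (A.6) and the boundedness of the weights,
$$
Ph_{T,T'}-\psi=-\sum_j\int G_j\rho_{j,L}+\sum_j\int G_j\widetilde\pi e_{j,L}+O(\Delta^2+n^{-3/5}).
$$
By the two lemmas, this is $o_p(n^{-1/2})+O(\Delta^2)$ uniformly over pairs containing $T^\circ$.

The lemmas also give $|h_{T,T'}-\bar h|\lesssim(1+|Y|)/\lambda$. A sub-Gaussian union bound yields
$$
\max_{T,T'}|(\mathbb P_{\rm ev}-P)(h_{T,T'}-\bar h)|=O_p(\lambda^{-1}\sqrt{\log n/n}).
$$
By (A.5)–(A.7),
$$
\|\bar h-h^*\|=o(1),\tag{A.15}
$$
so $(\mathbb P_{\rm ev}-P)(\bar h-h^*)=o_p(n^{-1/2})$. Consequently,
$$
\mathcal E:=\max_{(T,T'):\,T^\circ\in\{T,T'\}}|\mathbb P_{\rm ev}(h_{T,T'}-h^*)|=o_p(n^{-1/2})+O_p(\Delta^2).
$$
The definition of $\widehat\psi$ now gives
$$
\mathbb P_{\rm ev}h^*-\mathcal E\le\min_T\mathbb P_{\rm ev}h_{T,T^\circ}\le\widehat\psi\le\max_{T'}\mathbb P_{\rm ev}h_{T^\circ,T'}\le\mathbb P_{\rm ev}h^*+\mathcal E .
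$$
Combining the two treatment groups and the two halves proves the expansion. Under (1), the remainder is $o_p(n^{-1/2})$, and (3) follows from the Berry–Esseen theorem. ∎

### A.3. Proof of Theorem 3

By (A.15), Markov's inequality on each evaluation half, and Theorem 2, the empirical $L_2$ distance between $\bar h_1-\bar h_0-\widehat\tau$ and $h_1^*-h_0^*-\tau$ is $o_p(1)$. The latter variable has a uniformly bounded fourth moment, so its empirical second moment is $\sigma^2+o_p(1)$. The triangle inequality proves consistency, and the coverage statement follows from (3). ∎

### A.4. Proof of Theorem 4

Throughout, $\Sigma=I$, $Y$ is binary and $\mu_0=1/2$. Potential outcomes are generated independently of $D$ given $X$.

*Part (i).* Let $U=V_1$ be the first $d$ covariates, and put $g_0(u)=3/8+e^{-|u|^2/2}/4$. The mean Hessian of $g_0$ is a nonzero multiple of the identity. Divide $[0,1]^d$ into $k=h^{-d}$ cubes. Fix a nonzero smooth $\zeta$ with values in $[0,1]$ and support in $(0,1)^d$, and let $\zeta_j$ be its copy on the $j$th cube, with the same height. For independent uniform signs $\iota_j$, put
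$$
H=\sum_j\iota_j\zeta_j,\qquad\pi=g_0+h^\alpha H,\qquad\mu_1^\pm=g_0\pm h^\beta H/\pi.
$$
Derivatives of order $b$ of $H$ and $H/\pi$ are $O(h^{-b})$, so the Hölder norms are bounded. The links converge uniformly to $g_0$ as $h\to0$, so (A4) holds for small $h$. Thus all these laws belong to $\mathcal P_n$. Let $\mathbb Q_\pm$ be the mixtures of their $n$-fold products over the signs.

We have $P(D=Y=1\mid X)=\pi g_0\pm h^\beta H$. The likelihood ratio of one observation relative to the law with $H=0$ is therefore exactly
$$
1+H(h^\alpha S_1\pm h^\beta S_2),
$$
where $S_1,S_2$ are bounded and do not depend on the signs.

Given the covariates, both mixtures factor over the cubes. In a cube with $N$ observations, each mixed likelihood ratio is at least $2^{-N}$. Averaging over $\iota_j$ removes the terms of odd total degree in $(h^\alpha S_1,h^\beta S_2)$. The difference between the two ratios thus contains only terms of odd degree in each. It is zero for $N\le1$ and at most $C^Nh^{\alpha+\beta}$ otherwise. The squared Hellinger distance in that cube is at most $(2C^2)^Nh^{2(\alpha+\beta)}1(N\ge2)$.

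If $k\ge n$, then $N$ is binomial with mean at most $n/k\le1$, so $E\{(2C^2)^N1(N\ge2)\}\lesssim(n/k)^2$. Subadditivity of the squared Hellinger distance gives
$$
\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\lesssim nh^{\alpha+\beta+d/2}.\tag{A.16}
$$

Put $\tau_0=Eg_0(U)-1/2$. Under the two priors, the ATE has mean $\tau_0\mp b_h$, where
$$
b_h=h^{\alpha+\beta}\sum_jE\frac{\zeta_j^2}{g_0^2-h^{2\alpha}\zeta_j^2}\asymp h^{\alpha+\beta}.
$$
Its prior variance is $O(h^{2\beta+d})$, which is $o(b_h^2)$ because $2\alpha<d$.

If $\alpha+\beta<d/2$, take $h\sim cn^{-1/(\alpha+\beta+d/2)}$ with $c$ small. Then $k\ge n$ and the distance in (A.16) is at most $1/4$. The test that compares $\widetilde\tau$ with $\tau_0$ has total error at least $3/4$. Hence $|\widetilde\tau-\tau|\ge b_h/2$ with probability at least $3/8-o(1)$ under one of the mixtures, which proves the lower rate.

If $\alpha+\beta=d/2$, take $k\sim An$ with a large constant $A$. The distance in (A.16) is $O(1/A)$, while $\sqrt n\,b_h\gtrsim A^{-1/2}$. Property (3) would imply
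$$
\mathbb Q_-(\widetilde\tau>\tau_0)-\mathbb Q_+(\widetilde\tau>\tau_0)\ge\Phi(c'A^{-1/2})-1/2-o(1),
$$
which is impossible for large $A$.

*Part (ii).* Let $k=s-1$ and $\delta^2=c\min(1,s\log p/n)$, with $c$ small. Let $v$ have entries $k^{-1/2}$ on a uniformly chosen $k$-subset of $\{2,\dots,p\}$ and zero elsewhere. Put $g=3/8+\Phi/4$. Define $P_v$ by
$$
\pi_v=g\big(\sqrt{1-\delta^2}\,X_1+\delta v^\top X\big),\qquad\mu_1=1/(4\pi_v).
$$
Define $P_0$ in the same way, with $\pi_v$ replaced by
$$
\pi_0=E(\pi_v\mid X_1)=g\big(\sqrt{(1-\delta^2)/(1+\delta^2)}\,X_1\big).
$$
These single-index links are smooth, and their mean derivatives are bounded away from zero. Thus all the laws belong to $\mathcal P_n$. Their ATEs differ by
$$
\tau(P_v)-\tau(P_0)=\frac14E\frac{(\pi_v-\pi_0)^2}{\pi_v\pi_0^2}\gtrsim\delta^2.\tag{A.17}
$$
The inequality holds because Stein's identity gives $\|\pi_v-\pi_0\|\ge E(\pi_vv^\top X)\gtrsim\delta$.

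The likelihood ratio of $P_v$ to $P_0$ is $R_v=1+(\pi_v-\pi_0)S$. Here $S$ is a bounded function of $(X_1,D,Y)$ with $E_0(S\mid X)=0$, and $E_0(S^2\mid X)$ depends only on $X_1$. A Hermite expansion shows that
$$
0\le\operatorname{cov}(\pi_v,\pi_{v'}\mid X_1)\le v^\top v'\operatorname{var}(\pi_v\mid X_1)\lesssim\delta^2v^\top v'.
$$
Hence $E_0(R_vR_{v'})\le1+C\delta^2v^\top v'$.

For independent $v,v'$, the overlap $kv^\top v'$ is hypergeometric. Its moment generating function is bounded by that of the corresponding binomial variable (Hoeffding, 1963). Choose $c$ so that $Cn\delta^2/k\le\varepsilon\log p$. The mixture $\mathbb Q=E_vP_v^n$ then satisfies
$$
1+\chi^2(\mathbb Q,P_0^n)\le\Big(1+\frac{kp^\varepsilon}{p-1}\Big)^k\le\exp(2p^{-\varepsilon})\to1.
$$
So $\operatorname{TV}(\mathbb Q,P_0^n)\to0$, and (A.17) gives the lower rate.

Suppose finally that $s\log p/\sqrt n$ stays away from zero along a subsequence. Under (3), the event $\{\widetilde\tau>\tau(P_0)\}$ would have probability $1/2+o(1)$ under $P_0^n$, and at least $1/2+c'$ under $\mathbb Q$ along that subsequence. This contradicts the total variation bound. ∎

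### A.5. Proof of Theorem 5

The proofs of Theorems 2 and 3 use the fitted directions only through (8) and $M\le26r$. The algorithm performs $O(p)$ Lasso fits and compares $O(p^{4r+1})$ spans. It remains to prove (8).

*The Lasso fits.* Conditional on earlier folds, each response $H$ has bounded sub-exponential norm. For $b=\Sigma^{-1}E(XH)$, the variables $X_j(H-b^\top X)$ are centered and have bounded Orlicz $\psi_{2/3}$ norm. A sum of $n$ independent such variables exceeds $C(\sqrt{nt}+t^{3/2})$ in absolute value with probability at most $2e^{-t}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). Since $\log(p\vee n)=o(\sqrt n)$, all the empirical scores are w.h.p. $O[\{\log(p\vee n)/n\}^{1/2}]$, simultaneously over the fits.

A well-conditioned normal design has restricted eigenvalues of order $s'$ bounded below w.h.p. when $s'\log p=o(n)$ (Raskutti et al., 2010). On these two events, the Euclidean error of the Lasso for an $s'$-sparse target is at most a constant times $\sqrt{s'}$ times the penalty level (Bickel et al., 2009). Keeping the $s'$ largest coordinates at most doubles the error. Hence $|\operatorname{Las}(H)-b|\lesssim\Delta$ whenever $b$ is $s'$-sparse.

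*The selected span.* In each call, $F=E(R\mid X)$ depends on at most $r'$ linear forms. The vector
$$
b_j^*=\Sigma^{-1}E\{X(F-EF)X_j\}
$$
lies in the span of their coefficient vectors, because $E\{\xi(F-EF)X_j\}=0$ for every linear form $\xi$ independent of them. The target of $\widehat b_0$ is $b_0^*$. For $j\ge1$, the target of $\widehat b_j$ is $b_j^*$ plus $ER-\bar R$ times the $j$th unit vector, and $|ER-\bar R|\le\Delta$ w.h.p. The targets in the third step are linear combinations of these, with coefficients given by the $c_i$. All targets are therefore $s'$-sparse, and $|\widehat b_j-b_j^*|\lesssim\Delta$.

Choose from the $b_j^*$ a basis of their span with maximal volume. By Cramer's rule, every $b_j^*$ has coefficients in $[-1,1]$ in this basis. The span of the corresponding estimates is thus within $O(\Delta)$ of every $\widehat b_j$, and so is the selected span. For a unit-variance linear form $\xi$ independent of all $c_i^\top X$, it follows that
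$$
|E\{\xi(F-EF)X_j\}|\lesssim\Delta,\qquad0\le j\le p.\tag{A.18}
$$
If $\xi$ is independent of all returned forms, then also
$$
|E\{\xi(F-EF)c_i^\top X\}|\lesssim\Delta,\qquad i\le k.\tag{A.19}
$$

*Recovery of the indices.* Write $F=\vartheta f(W)$. In the three calls, $(\vartheta,f,W)$ equals
$$
(1,g,U),\qquad(\pi/\widehat\pi,f_1,V_1),\qquad\big((1-\pi)/(1-\widehat\pi),f_0,V_0\big).
$$
We treat the calls in order. Once the first has given $\|U-E(U\mid Z_\pi)\|\lesssim\Delta$, the regression $E(D\mid Z_\pi)$ is within $O(\Delta)$ of $\pi$ in $L_2$. It is also uniformly Lipschitz in the standardized forms, so the histogram is uniformly consistent. In every call, therefore, $\vartheta$ is bounded and $\|\vartheta-1\|=o_p(1)$.

Let $\Gamma=E\{\nabla f(W)(1,W^\top)\}$. Assumption (A4) with $J=2$ states that $\Gamma\Gamma^\top\succeq C_0^{-1}I$. With $a=\operatorname{cov}(W,\xi)$, Stein's identity gives
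$$
E[\xi\{f(W)-Ef(W)\}(1,W^\top)]=a^\top\Gamma.
$$
The coefficient vectors of $W$ have $\ell_1$ norm $O(\sqrt s)$, and $\sqrt s\,\Delta\to0$ by (1). Thus (A.18) implies $|a|=o_p(1)$, uniformly over $\xi$ independent of the $c_i^\top X$. Consequently $\widetilde W=E(W\mid c_1^\top X,\dots,c_k^\top X)$ satisfies $\|W-\widetilde W\|=o_p(1)$. Its coefficients on the $c_i^\top X$ are bounded, by the eigenvalue condition.

Now take $\xi$ independent of all returned forms and, in the last two calls, of $Z_\pi$. Then $\widetilde W$ and $\widehat\pi$ are constant in the direction of $\partial_\xi$. By (A.18) with $j=0$, (A.19) and Stein's identity,
$$
O(\Delta)=E\{\partial_\xi F\,(1,\widetilde W^\top)\}=a^\top\{\Gamma+o_p(1)\}+O(\|\partial_\xi\vartheta\|).
$$
The last term vanishes in the first call. In the other two it is $O(|\operatorname{cov}(U,\xi)|)=O(\Delta)$, by the first call. Hence $|a|\lesssim\Delta$ w.h.p., which gives (8) as in Section A.1. ∎

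## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 1705–1732.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45, 615–646.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

Choi, C. F., Tang, Y. and Li, B. (2026). Sufficient causal inference. arXiv:2610.39422.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

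Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Annals of Statistics*, 30, 455–474.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probability Theory and Related Fields*, 143, 41–71.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 315–331.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 11, 1389–1456.

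Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 48, 906–931.

Li, K. C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association*, 87, 1025–1039.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22, 925–965.

Ma, S., Zhu, L., Zhang, Z., Tsai, C.-L. and Carroll, R. J. (2019). A robust and efficient approach to causal inference based on sparse sufficient dimension reduction. *Annals of Statistics*, 47, 1505–1535.

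McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2241–2259.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264–280.

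Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics*, 52. arXiv:2011.08661.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.
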